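\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\oracle}{{\tt ORACLE}}
\newcommand{\bestts}{{\tt CombBestTS}}
\newcommand{\walk}{{\tt CombWalk}}
\newcommand{\lints}{{\tt CombLinTS}}
\newcommand{\bw}{{\bf w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}

\title{Learning to Match Any Oracle\\ in Large-Scale Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
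\maketitle

\begin{abstract}
In a combinatorial semi-bandit, an agent repeatedly selects a feasible set of items with unknown mean weights, with the help of an offline solver called the oracle. When the offline problem is hard, a natural target is the solution that the oracle would return on the true weights. For a general oracle, this target was known to be attainable only on average over a prior given to the agent. We remove the prior. An adversary chooses the oracle and the $d$-dimensional parameter of the weights, and the parameter is then perturbed once by Gaussian noise of scale $\rho$. We propose two algorithms, $\bestts$ and $\walk$, that assume nothing about the oracle. With a sufficiently large polynomial number $N$ of oracle calls, their regret in $n$ episodes is at most the $\tilde O(\sqrt n)$ rate of an exact oracle plus
$O(K\min\{n,\ d^{1/4}\sqrt{nT},\ dT/\ln N\})$.
Here $K$ is the solution size, and $T\propto\rho^{-2}$ is the time needed to estimate each coordinate to accuracy $\rho$. We prove that this additional term is optimal up to a universal constant in all three regimes. The upper bound extends to unknown sub-Gaussian noise and to non-monotone Lipschitz rewards. The perturbation is necessary: without it, no polynomial-time algorithm can match even the greedy oracle at a polynomial rate, unless $\mathrm{NP}=\mathrm{RP}$.
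\end{abstract}

\section{Introduction}

Many combinatorial optimization problems are NP-hard, and in practice they are solved by greedy rules, local search, rounding, or a branch-and-bound code with a time limit. Such solvers often perform far better than their worst-case guarantees, and some have no guarantee at all.

When the item weights are unknown and are observed only for the chosen items, the problem becomes a combinatorial semi-bandit, and the solver becomes an \emph{oracle} that the learning agent can call. The usual metric for an inexact oracle is the approximation regret \citep{chen13}, which compares the agent to the optimum multiplied by the worst-case ratio of the oracle. This is a weak requirement. If a $1/2$-approximation algorithm finds $98\%$ of the optimum on the instance at hand, then an agent that earns $50\%$ forever has no approximation regret. A user of the solver would like to earn what the solver itself would earn if the weights were known.

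\citet{wen15} define regret against precisely this benchmark. They prove that their Thompson sampling algorithm, $\lints$, has $\tilde O(\sqrt n)$ Bayes regret in $n$ episodes for \emph{every} oracle. This result has two limitations. First, the agent must know the Gaussian prior from which the instance is drawn. Second, regret against an inexact oracle can be negative, so a small average can conceal linear regret on many instances. For example, suppose that the oracle returns the better of two solutions exactly when a remote binary digit of its input is $1$. Then $\lints$ plays each solution about half of the time, and it falls linearly behind the oracle on half of the instances. The prior-free analysis of \citet{wen15} does not close this gap, because it either assumes an exact oracle or reverts to a scaled benchmark.

In this paper, we determine the cost of matching an arbitrary oracle without a prior. We use smoothed analysis \citep{spielman04}. The instance and the oracle are adversarial, but the $d$-dimensional parameter of the weights receives a single Gaussian perturbation of scale $\rho$. Let $K$ be the solution size, $L$ the number of items, $\sigma$ the noise level, and $N$ the total number of oracle calls. Let $T\propto\sigma^2/\rho^2$ be the number of exploratory episodes needed to estimate each coordinate to accuracy $\rho$. The answer is governed by
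\begin{equation}
\Psi=\min\left\{n,\ \ d^{1/4}\sqrt{nT},\ \ \frac{dT}{\ln N}\right\}. \label{eq:psi}
\end{equation}

Our first contribution is a pair of algorithms that, with polynomial $N$, attain regret
\[
O(K\Psi)+\tilde O\left(\sigma\sqrt{dKn\min\{d,\ln L\}}\right)
\]
against every oracle, up to an initialization cost. This bound gives no credit for episodes in which the agent beats the oracle, so it involves no cancellation. Its second term is at most the optimal worst-case rate for an exact oracle, up to logarithmic factors. Our second contribution is a lower bound of $\Omega(K\Psi)$ for black-box algorithms, which holds even when cancellation is allowed and the oracle is a $1/2$-approximation. In terms of $n$ and $\rho$ alone, arbitrary oracles admit $\sqrt n$ regret when $\rho\gtrsim n^{-1/4}$, cost $\rho^{-2}$ when $n^{-1/2}\lesssim\rho\lesssim n^{-1/4}$, and force linear regret for smaller $\rho$. Our third contribution shows that this barrier is not peculiar to black boxes. For the ordinary greedy algorithm, removing the perturbation or improving the exponent of $\rho^{-2}$ would imply $\mathrm{NP}=\mathrm{RP}$.

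We close this section with related work. \citet{lin15} and \citet{kong21} measure regret against the output of the greedy algorithm. Their bounds rely on its stepwise structure and on the gaps between its choices. \citet{wang18} show that Thompson sampling can have linear approximation regret on a fixed instance, and \citet{perrault22} identifies a class of oracles for which it does not. For exact oracles, \citet{takemura21} establish the optimal worst-case rate $\tilde\Theta(\sigma d\sqrt{Kn}+dK)$. Smoothed analysis has been applied to contextual bandits with freshly perturbed contexts \citep{kannan18} and to online learning with an exact optimization oracle \citep{haghtalab22}. \citet{simchowitz21} analyze Thompson sampling when its prior is close to the true one in total variation, which need not be the case here. A similar contrast between known priors and worst-case inputs appears in black-box reductions for mechanism design \citep{hartline10,chawla12}. To our knowledge, no earlier result gives $\sqrt n$ regret against the output of an arbitrary oracle without knowledge of the prior.

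\section{Combinatorial Optimization with an Arbitrary Oracle}

Let $E=\{1,\dots,L\}$ be a ground set, and let $\cA$ be a family of feasible subsets of $E$, each with at most $K$ items. The value of $A\in\cA$ under weights $\bw\in\R^L$ is $f(A,\bw)=\sum_{e\in A}\bw(e)$. Our lower bounds use this modular function. Our upper bounds hold for every function $f$ that the agent can evaluate and that satisfies
\begin{equation}
f(A,0)=0,\qquad |f(A,\bw)-f(A,\bw')|\le\sum_{e\in A}|\bw(e)-\bw'(e)|. \label{eq:lip}
\end{equation}
In particular, $|f(A,\bw)|\le K\|\bw\|_\infty$. We do not require monotonicity.

An \emph{oracle} is any measurable map $\oracle:\R^L\to\cA$. It may be randomized, with independent randomness in each call. We assume no approximation ratio and no continuity.

\section{Smoothed Combinatorial Semi-Bandits with Linear Generalization}

\subsection{Combinatorial Semi-Bandits}

In episode $t=1,\dots,n$, the agent chooses $A^t\in\cA$ and observes $\bw_t(e)=\bar\bw(e)+\eta_t(e)$ for each $e\in A^t$. Its expected reward is $f(A^t,\bar\bw)$. The noises $\eta_t(e)$ are independent $\cN(0,\sigma^2)$ variables, except in Section~\ref{sec:general}.

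\subsection{Linear Generalization}

Following \citet{wen15}, we assume that $\bar\bw=\Phi\theta^*$ for a known matrix $\Phi\in\R^{L\times d}$ of rank $d$, whose rows $\phi_e^\top$ satisfy $\|\phi_e\|_2\le1$. The classical semi-bandit is the case $\Phi=I$.

The output of an arbitrary oracle can depend on every coordinate of $\theta^*$, so the agent needs a way to observe all of them. We assume that it is given \emph{exploration sets} $B_1,\dots,B_m\in\cA$ and a number $\nu>0$ such that
\begin{equation}
\frac1m\sum_{i=1}^m\sum_{e\in B_i}\phi_e\phi_e^\top\succeq\nu I. \label{eq:explore}
\end{equation}
These sets may have arbitrarily poor values. If $\Phi=I$, any $m$ feasible sets that cover $E$ satisfy (\ref{eq:explore}) with $\nu=1/m$. We call an algorithm \emph{black-box} if it plays only exploration sets and sets that the oracle has returned to it.

\subsection{Smoothed Instances and Performance Metrics}

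An adversary first chooses an oracle and a \emph{center} $\theta_0\in\R^d$. Then $\theta^*\sim\cN(\theta_0,\rho^2I)$ is drawn once and stays fixed. To set the scale of the rewards, we require $\E\|\bar\bw\|_\infty^2\le1$, and we call such a center \emph{admissible}. The agent knows $n$, $\sigma$ and $\rho$, but not $\theta_0$. The time scale in (\ref{eq:psi}) is
\[
T=\frac{\sigma^2}{\nu\rho^2}.
\]

The benchmark is $A^*=\oracle(\bar\bw)$. With $\Delta_t=f(A^*,\bar\bw)-f(A^t,\bar\bw)$ and $x^+=\max\{x,0\}$, we define
\[
R_\rho(n)=\E\sum_{t=1}^n\Delta_t,\qquad R^+_\rho(n)=\E\sum_{t=1}^n\Delta_t^+ ,
\]
where the expectations include the perturbation. The first metric is the Bayes regret of \citet{wen15} under a prior whose mean is hidden from the agent. The second takes positive parts, as does the greedy regret in \citet{kong21}. Since $R_\rho(n)\le R^+_\rho(n)$, we prove upper bounds on $R^+_\rho(n)$ and lower bounds on $R_\rho(n)$.

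\section{Learning Algorithms}

Both of our algorithms are black-box, and both begin with Algorithm~\ref{alg:explore}. This phase has a real parameter $n_0>0$ and lasts at most $n_0+m$ episodes. By (\ref{eq:explore}), $V^{-1}\preceq\tau^2I$, so its last step is well defined. Given $\theta^*$, its output satisfies
\begin{equation}
y\sim\cN(\theta^*,\tau^2I),\qquad\text{and we write}\quad u=\tau^2/\rho^2=T/n_0. \label{eq:y}
\end{equation}
Only $y$ is retained from this phase. Every algorithm stops as soon as $n$ episodes have been played.

\begin{algorithm}[ht]
\caption{Exploration phase}\label{alg:explore}
\begin{algorithmic}
\STATE {\bf Input:} $n_0>0$
\STATE Play each of $B_1,\dots,B_m$ for $q=\lceil n_0/m\rceil$ consecutive episodes
\STATE Compute the least-squares estimate $\hat\theta$ and $V=q\sigma^{-2}\sum_i\sum_{e\in B_i}\phi_e\phi_e^\top$
\STATE {\bf Output:} $\tau^2=\sigma^2/(\nu n_0)$ and a sample $y\sim\cN(\hat\theta,\tau^2I-V^{-1})$
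\end{algorithmic}
\end{algorithm}

\subsection{Combinatorial Best-of-$M$ Thompson Sampling}

$\bestts$ (Algorithm~\ref{alg:best}) runs the Kalman filter of $\lints$, starting from $(y,\tau^2I)$. In each \emph{epoch}, it draws $M$ parameters, calls the oracle on each, and keeps the solution with the highest value under its own parameter. It plays this solution long enough to double the determinant of the precision matrix. Using several samples to obtain optimism is a known device \citep{agrawal17}, and so is determinant doubling \citep{abbasi11}. Here the samples serve to reproduce the behavior of the oracle at $\theta^*$.

\begin{algorithm}[ht]
\caption{$\bestts$}\label{alg:best}
\begin{algorithmic}
\STATE {\bf Input:} $n_0\ge1$, number of samples $M$
\STATE Run Algorithm~\ref{alg:explore}, and set $\bar\theta_1=y$ and $\Sigma_1=\tau^2I$
\FOR{epochs $j=1,2,\dots$}
\STATE For $i=1,\dots,M$, sample $\theta_{j,i}\sim\cN(\bar\theta_j,\Sigma_j)$ independently and set $A_{j,i}=\oracle(\Phi\theta_{j,i})$
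\STATE Let $(A_j,\theta_j)$ be a pair $(A_{j,i},\theta_{j,i})$ that maximizes $f(A_{j,i},\Phi\theta_{j,i})$
\STATE Set $G_j=\sigma^{-2}\sum_{e\in A_j}\phi_e\phi_e^\top$, \ $s_j=\tr(\Sigma_jG_j)$, and $\ell_j=1+\lfloor1/s_j\rfloor$ \ ($\ell_j=\infty$ if $s_j=0$)
\STATE Play $A_j$ for $\ell_j$ episodes, and let $\hat\bw_j(e)$ be the average observed weight of $e\in A_j$
\STATE Set $\Sigma_{j+1}^{-1}=\Sigma_j^{-1}+\ell_jG_j$ and $\bar\theta_{j+1}=\Sigma_{j+1}\big(\Sigma_j^{-1}\bar\theta_j+\ell_j\sigma^{-2}\sum_{e\in A_j}\phi_e\hat\bw_j(e)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Combinatorial Random Walk}

$\walk$ (Algorithm~\ref{alg:walk}) is meant for horizons that are too short to pay for the exploration that $\bestts$ needs. It regards $y$ as the first step of a Gaussian random walk that started at $\theta^*$. It continues this walk, calls the oracle at every step, and commits to the best solution found.

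\begin{algorithm}[ht]
\caption{$\walk$}\label{alg:walk}
\begin{algorithmic}
\STATE {\bf Input:} $n_0>0$, number of steps $M$
\STATE Run Algorithm~\ref{alg:explore} and set $y_1=y$
\STATE For $i=2,\dots,M$, sample $y_i\sim\cN(y_{i-1},\tau^2I)$
\STATE For $i=1,\dots,M$, set $A_i=\oracle(\Phi y_i)$
\STATE In all remaining episodes, play a set $\hat A\in\{A_1,\dots,A_M\}$ that maximizes $f(\cdot,\Phi y_1)$
\end{algorithmic}
\end{algorithm}

\section{Regret Bounds}

This section states our upper bounds and outlines their proofs. The full proofs are in the appendices. We write
\[
J=1+\left\lfloor d\log_2\left(1+\frac{nK}{d\nu}\right)\right\rfloor,\qquad
c_M=\min\left\{\sqrt d,\sqrt{2\ln(2L)}\right\}+2\sqrt{\ln M}.
\]
Thus $J=\tilde O(d)$, and $c_M$ is bounded independently of $L$.

\subsection{Regret Bound on $\bestts$}

\begin{theorem}\label{thm:best}
For every oracle and every center, $\bestts$ uses at most $J$ epochs and $JM$ oracle calls. With probability at least $1-\sqrt{2J(1+T/n_0)^d/M}$,
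\[
\sum_{t=1}^n\Delta_t^+\le c_M\,\sigma\sqrt{2KJn}+2K\|\bar\bw\|_\infty(n_0+m+J).
\]
\end{theorem}

For example, $n_0=\max\{1,dT\}$ and $M=\lceil6J/\delta^2\rceil$ give confidence $1-\delta$ with $\tilde O(d^2/\delta^2)$ oracle calls over the whole horizon. The perturbation scale enters only through the additive term, and a lower bound on $\rho$ suffices to set $n_0$.

To see why the theorem holds, imagine that $\theta^*$ had been drawn from $\cN(y,\tau^2I)$. Then the Kalman filter would be the exact posterior, and $\theta^*$ would be exchangeable with the $M$ samples, as in \citet{russo14} and \citet{wen15}. Whatever the oracle does, its value at $\theta^*$ would be the strict maximum of these $M+1$ values with probability at most $1/(M+1)$. So the selected pair would be optimistic. We show that the true law of the entire interaction has a density with respect to this imaginary law, and that the second moment of the density is exactly $(1+T/n_0)^d$. This quantity depends on neither the center nor the horizon. The details are in Appendix~\ref{app:best}.

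\subsection{Regret Bound on $\walk$}

\begin{theorem}\label{thm:walk}
Let $0<n_0\le dT$. For every oracle and every admissible center, $\walk$ satisfies
\[
R^+_\rho(n)\le2K(n_0+m)+\frac{4Kn\sqrt d\,T}{n_0}+\frac{2Kn}{M}.
\]
\end{theorem}

This bound becomes nontrivial when $n_0$ is of order $\sqrt d\,T$, which is well below $dT$. The reason is that the \emph{marginal} laws of $\theta^*$ and $y$ are already close at that point. The same $\sqrt d$ effect underlies sample amplification \citep{axelrod20}. However, close marginals only compare average values, and we must control a positive part. To do so, we write the positive part as the difference between the best value along the walk with its starting point and without it. The two walks have almost the same law, so this difference is small in expectation. This step adapts the proof of the maximal ergodic theorem by \citet{garsia65}. The details are in Appendix~\ref{app:walk}.

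\subsection{The Cost of Matching an Arbitrary Oracle}

Together, the two algorithms give our main upper bound.

\begin{theorem}\label{thm:main}
Let $N\ge(2Jn^2)^4$. There is a black-box algorithm that makes at most $N$ oracle calls and satisfies, for every oracle and every admissible center,
\[
R^+_\rho(n)\le6K\Psi+c_N\,\sigma\sqrt{2KJn}+2K(m+J+2).
\]
\end{theorem}

\begin{proof}
If $\Psi=n$, always play $B_1$. Then $R^+_\rho(n)\le2Kn$.

If $\Psi=d^{1/4}\sqrt{nT}$, run $\walk$ with $n_0=\Psi$ and $M=n$. Since $\Psi\le dT/\ln N\le dT$, Theorem~\ref{thm:walk} applies and gives $R^+_\rho(n)\le6K\Psi+2K(m+1)$.

If $\Psi=dT/\ln N$, run $\bestts$ with $n_0=\max\{1,2\Psi\}$ and $M=\lfloor N/J\rfloor\ge N/(2J)$. Then $(1+T/n_0)^d\le\sqrt N$, so the bound of Theorem~\ref{thm:best} fails with probability at most $2JN^{-1/4}\le n^{-2}$. We always have $\sum_t\Delta_t^+\le2Kn\|\bar\bw\|_\infty$. By the Cauchy--Schwarz inequality and admissibility, the failure event contributes at most $2K$ to $R^+_\rho(n)$.
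\end{proof}

We have not optimized the polynomial budget. For polynomial $N$, the second term is $\tilde O(\sigma\sqrt{dKn\min\{d,\ln L\}})$. For large $L$, it agrees up to logarithmic factors with the worst-case lower bound $\Omega(\sigma d\sqrt{Kn})$ for exact oracles \citep{takemura21}. We do not prove a separate smoothed lower bound for that term. The first term is the extra cost of an arbitrary oracle, and Section~\ref{sec:lower} shows that it is tight.

\subsection{General Noise}\label{sec:general}

The proofs above use the exact noise distribution, and an arbitrary oracle may react to any departure from it. Nevertheless, the Gaussian assumption can be removed at an additive cost that does not depend on $\rho$ or $L$ and is polylogarithmic in $n$.

\begin{theorem}\label{thm:general}
Suppose that, given $\theta^*$, the vectors $\eta_t$ are i.i.d.\ and satisfy $\E[e^{\langle v,\eta_t\rangle}\mid\theta^*]\le e^{\sigma^2\|v\|_2^2/2}$ for every $v$ supported on a feasible set. Their law is unknown and may depend on $\theta^*$. Let $N\ge(2Jn^2)^4$ and $H=m+J$. There is a black-box algorithm that makes at most $N$ oracle calls and satisfies, for every oracle and every admissible center,
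\[
R^+_\rho(n)=O\left(K\Psi+c_N\,\sigma\sqrt{KJn}+KH^3\big(K+\ln(nH)\big)^3\right).
\]
\end{theorem}

For weights that range over intervals of length one, the assumption holds with $\sigma=1/2$ if the items are independent, and with $\sigma=\sqrt K/2$ under any dependence. The proof is in Appendix~\ref{app:general}. The agent estimates the covariance of each block of observations and adds Gaussian noise with the complementary covariance. A one-sided local limit theorem then shows that the resulting averages can stand in for Gaussian ones.

\section{Lower Bounds}\label{sec:lower}

\subsection{Black-Box Algorithms}

\begin{theorem}\label{thm:lower}
There are universal constants $\kappa_0,\kappa_1>0$ with the following property. Suppose that
\[
K\ge2,\qquad\nu\le\frac K{2d},\qquad T\ge1,\qquad\rho^2\le\frac{\kappa_0}{\ln(nd)},\qquad3\le N\le e^{\kappa_0d}.
\]
Then there are $(E,\cA,\Phi)$ with $L=dK$, and $m=d$ exploration sets satisfying (\ref{eq:explore}), such that every black-box algorithm with at most $N$ oracle calls has
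\[
R_\rho(n)\ge\kappa_1K\Psi
\]
for some admissible center and some deterministic $1/2$-approximation oracle.
\end{theorem}

The condition on $\nu$ is mild, because (\ref{eq:explore}) always forces $\nu\le K/d$. The ranges of $N$ in Theorems~\ref{thm:main} and~\ref{thm:lower} overlap once $d$ is a sufficiently large multiple of $\ln(nJ)$. Note also that extra computation helps very little, since the number of calls enters only through $\ln N$.

The oracle in the proof is exact when its input lies in a ball determined by $\theta_0$, and it withholds the best solution otherwise. We measure squared distances in units of order $\rho^2$. After $n_0\ge T$ exploratory episodes, the estimate of the agent is farther from the center of the ball than $\theta^*$ is, by about $dT/n_0$. The agent does not know in which direction the center lies, so $N$ queries recover only $O(\ln N)$ of this excess. The squared distance of $\theta^*$ itself fluctuates on the scale $\sqrt d$. Hence, unless $n_0\gtrsim dT/\ln N$, the ball contains $\theta^*$ and no query with probability about $\min\{1,\sqrt d\,T/n_0\}$. Balancing this loss against the cost of exploration gives $\Psi$. Appendix~\ref{app:lower} proves this for fully adaptive algorithms.

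\subsection{The Greedy Oracle}

The next result places no black-box restriction on the agent. In \emph{three-dimensional matching}, the items are $L$ triples in a product of three sets of size $K$, and $\cA$ consists of the collections of pairwise disjoint triples. The \emph{greedy oracle} scans the triples of positive weight from heaviest to lightest, and keeps each triple that is disjoint from those already kept.

\begin{theorem}\label{thm:np}
Consider three-dimensional matching with $\Phi=I$, $\sigma=1$ and the greedy oracle, where the agent is given the list of triples. Let $\epsilon\in(0,1)$ and let $p$ be a polynomial. Each of the following implies $\mathrm{NP}=\mathrm{RP}$.
\begin{enumerate}
\item Some algorithm runs in time $\mathrm{poly}(L,n)$ and satisfies $\E\sum_t\Delta_t\le p(L)n^{1-\epsilon}$ for all $n$ and every fixed $\bar\bw\in[0,1]^L$.
\item Some algorithm runs in time $\mathrm{poly}(L,n,1/\rho)$ and satisfies $R_\rho(n)\le p(L)(n^{1-\epsilon}+\rho^{-2+\epsilon})$ for all $n$ and $\rho$ and every admissible center.
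\end{enumerate}
\end{theorem}

In this setting, the singletons are exploration sets with $\nu=1/L$, so Theorem~\ref{thm:main} gives regret $\mathrm{poly}(L)\cdot\tilde O(\sqrt n+\rho^{-2})$ in polynomial time. The proof of Theorem~\ref{thm:np}, in Appendix~\ref{app:np}, encodes a perfect matching in weight differences that the greedy oracle sees and the agent cannot detect.

\section{Conclusion}

We have shown that an agent without a prior can learn to match any offline solver, provided that the instance is slightly perturbed. The extra regret is $\Theta(K\Psi)$ in the worst case over oracles and centers. For long horizons, it is an additive term that does not grow with $n$. Without a perturbation, the same goal is computationally out of reach even for the greedy algorithm.

Several questions remain. One is to extend the results to the agnostic case $\bar\bw\notin\mathrm{span}[\Phi]$. Another is to allow probabilistically triggered items, as in influence maximization. It would also be useful to reduce the oracle budget in Theorem~\ref{thm:main} and the additive term in Theorem~\ref{thm:general}.

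\appendix

\section{Proof for Theorem~\ref{thm:best}}\label{app:best}

In the appendices, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\varphi_\Sigma$ is the density of $\cN(0,\Sigma)$. Every episode has $\Delta_t^+\le2K\|\bar\bw\|_\infty$, so the exploration phase costs at most $2K\|\bar\bw\|_\infty(n_0+m)$. We may assume that this phase ends before episode $n$.

\subsection{Change of Measure}

Let $\PP$ be the joint law of $\theta^*$, $A^*$, $y$, and everything generated after the exploration phase. Define a second law $\QQ$ as follows. Draw $y\sim\cN(\theta_0,(\rho^2+\tau^2)I)$, then draw $\theta^*\sim\cN(y,\tau^2I)$, and then generate the remaining variables given $(\theta^*,y)$ as under $\PP$.

\begin{lemma}\label{lem:change}
For every event $F$, we have $\PP(F)\le\sqrt{(1+u)^d\,\QQ(F)}$.
\end{lemma}

\begin{proof}
By (\ref{eq:y}) and the symmetry of $\varphi_{\tau^2I}$,
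\[
\frac{d\PP}{d\QQ}=\frac{\varphi_{\rho^2I}(\theta^*-\theta_0)}{\varphi_{(\rho^2+\tau^2)I}(y-\theta_0)}.
\]
The second moment of this ratio under $\QQ$ factors over the $d$ coordinates. After a shift and a rescaling, we may take $\theta_0=0$, $\rho=1$ and $\tau^2=u$. Since $\varphi_1^2=\varphi_{1/2}/(2\sqrt\pi)$, each factor equals
\[
\iint\frac{\varphi_1(\theta)^2\varphi_u(y-\theta)}{\varphi_{1+u}(y)}\,d\theta\,dy
=\frac1{2\sqrt\pi}\int\frac{\varphi_{1/2+u}(y)}{\varphi_{1+u}(y)}\,dy
=\frac1{2\sqrt\pi}\sqrt{\frac{1+u}{1/2+u}}\sqrt{4\pi(1/2+u)(1+u)}=1+u.
\]
The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Number of Epochs}

For a positive semidefinite matrix $X$, we have $\det(I+X)\ge1+\tr X$. Hence every completed epoch satisfies
\[
\det\Sigma_{j+1}^{-1}=\det\Sigma_j^{-1}\cdot\det\big(I+\ell_j\Sigma_j^{1/2}G_j\Sigma_j^{1/2}\big)\ge(1+\ell_js_j)\det\Sigma_j^{-1}\ge2\det\Sigma_j^{-1}.
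\]
At most $nK$ weights are observed, and $n_0\ge1$. The arithmetic--geometric mean inequality for the eigenvalues therefore gives
\[
2^j\le\det(\tau^2\Sigma_{j+1}^{-1})\le\left(1+\frac{nK\tau^2}{d\sigma^2}\right)^d\le\left(1+\frac{nK}{d\nu}\right)^d.
\]
So at most $J-1$ epochs are completed, and at most $J$ are started.

\subsection{Good Epochs}

Call epoch $j$ \emph{good} if
\begin{align}
f(A^*,\Phi\theta^*)&\le f(A_j,\Phi\theta_j), \label{eq:opt}\\
|\langle\phi_e,\theta_{j,i}-\theta^*\rangle|&\le c_M\sqrt{2\phi_e^\top\Sigma_j\phi_e}\qquad\text{for all }e\in E\text{ and }i\le M. \label{eq:conf}
\end{align}

\begin{lemma}\label{lem:good}
Under $\QQ$, all started epochs are good with probability at least $1-2J/M$.
\end{lemma}

\begin{proof}
Let $\cH_j$ consist of $y$ and the samples, oracle answers and observations of the epochs before $j$. It determines whether epoch $j$ starts. Samples and oracle answers are conditionally independent of $\theta^*$ given the preceding history. So under $\QQ$, Bayes' rule gives $\theta^*\mid\cH_j\sim\cN(\bar\theta_j,\Sigma_j)$. Given $\cH_j$, the $M+1$ pairs $(\theta^*,A^*),(\theta_{j,1},A_{j,1}),\dots,(\theta_{j,M},A_{j,M})$ are therefore i.i.d. By symmetry, (\ref{eq:opt}) fails with conditional probability at most $1/(M+1)$.

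For a fixed $i$, we can write $\theta_{j,i}-\theta^*=(2\Sigma_j)^{1/2}g$, where $g\sim\cN(0,I)$ given $\cH_j$. The inequality in (\ref{eq:conf}) holds for all $e$ if $\|g\|\le c_M$, and Gaussian concentration gives $\Pr(\|g\|>\sqrt d+2\sqrt{\ln M})\le M^{-2}$. Alternatively, a union bound over $e$ shows that it fails with probability at most $2Le^{-c_M^2/2}$. Whichever term attains the minimum in $c_M$, the failure probability is at most $M^{-2}$. A union bound over $i\le M$ and $j\le J$ completes the proof.
\end{proof}

\subsection{Regret Analysis}

By Lemmas~\ref{lem:change} and~\ref{lem:good}, all epochs are good with $\PP$-probability at least $1-\sqrt{2J(1+u)^d/M}$. For an episode $t$ in a good epoch $j$, we combine (\ref{eq:opt}), (\ref{eq:lip}), (\ref{eq:conf}) and the Cauchy--Schwarz inequality:
\[
\Delta_t\le f(A_j,\Phi\theta_j)-f(A_j,\Phi\theta^*)\le c_M\sum_{e\in A_j}\sqrt{2\phi_e^\top\Sigma_j\phi_e}\le c_M\,\sigma\sqrt{2Ks_j}.
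\]
We charge $2K\|\bar\bw\|_\infty$ for the first episode of each epoch. The number $n_j$ of its other episodes satisfies $n_js_j\le1$, so they cost at most $n_jc_M\sigma\sqrt{2Ks_j}\le c_M\sigma\sqrt{2Kn_j}$. Since $\sum_j\sqrt{n_j}\le\sqrt{Jn}$, the theorem follows. \qed

\section{Proof for Theorem~\ref{thm:walk}}\label{app:walk}

The exploration phase costs at most $2K(n_0+m)$ in expectation. It remains to show that
\begin{equation}
\E\big(f(A^*,\bar\bw)-f(\hat A,\bar\bw)\big)^+\le4Ku\sqrt d+2K/M. \label{eq:goal}
\end{equation}
The left side is at most $2K$, so we may assume that $du^2\le1/2$. Set $y_0=\theta^*$ and $A_0=A^*$. By (\ref{eq:y}), the sequence $y_0,y_1,\dots,y_M$ is a random walk with i.i.d.\ $\cN(0,\tau^2I)$ steps, and $A_i=\oracle(\Phi y_i)$ for every $i\ge0$.

\paragraph{The first step.} Let $\xi=K\|\Phi(y_1-y_0)\|_\infty$. Then $|f(A,\Phi y_0)-f(A,\Phi y_1)|\le\xi$ for all $A\in\cA$. For $g\sim\cN(0,I)$, we have $2\|\rho\Phi g\|_\infty\le\|\Phi(\theta_0+\rho g)\|_\infty+\|\Phi(\theta_0-\rho g)\|_\infty$. Admissibility therefore gives $\E\|\rho\Phi g\|_\infty\le1$. Since $u=T/n_0\ge1/d$,
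\begin{equation}
\E\xi\le K\sqrt u\le Ku\sqrt d. \label{eq:xi}
\end{equation}

\paragraph{Near-stationarity.} Let $p_0$ and $p_1$ be the densities of $y_0\sim\cN(\theta_0,\rho^2I)$ and $y_1\sim\cN(\theta_0,(1+u)\rho^2I)$. A Gaussian integral gives
\[
\int\frac{(p_1-p_0)^2}{p_0}=(1-u^2)^{-d/2}-1\le(1-du^2)^{-1/2}-1\le du^2.
\]
For $0\le j\le M$, define
\[
V_j(\theta)=\E\Big[\max_{0\le i\le j}f(A_i,\Phi y_0)\ \Big|\ y_0=\theta\Big].
\]
Then $|V_j(\theta)|\le K\|\Phi\theta\|_\infty$, so $\E V_j(y_0)^2\le K^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
|\E V_j(y_1)-\E V_j(y_0)|\le Ku\sqrt d. \label{eq:stat}
\end{equation}

\paragraph{Telescoping.} For $1\le j\le M$, let
\[
D_j=\E\Big(f(A_0,\Phi y_0)-\max_{1\le i\le j}f(A_i,\Phi y_0)\Big)^+=\E V_j(y_0)-\E\max_{1\le i\le j}f(A_i,\Phi y_0),
\]
where we used $(a-b)^+=\max\{a,b\}-b$. By the Markov property, $\E\max_{1\le i\le j}f(A_i,\Phi y_1)=\E V_{j-1}(y_1)$. With (\ref{eq:xi}) and (\ref{eq:stat}), this gives
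\[
D_j\le\E V_j(y_0)-\E V_{j-1}(y_1)+\E\xi\le\E V_j(y_0)-\E V_{j-1}(y_0)+2Ku\sqrt d.
\]
The sequence $D_j$ is nonincreasing. Averaging over $j=1,\dots,M$, we obtain
\[
D_M\le\frac{\E V_M(y_0)-\E V_0(y_0)}M+2Ku\sqrt d\le\frac{2K}M+2Ku\sqrt d.
\]
Finally, the choice of $\hat A$ implies $f(\hat A,\Phi y_0)\ge\max_{1\le i\le M}f(A_i,\Phi y_0)-2\xi$. So the left side of (\ref{eq:goal}) is at most $D_M+2\E\xi$, which proves (\ref{eq:goal}). \qed

\section{Proof for Theorem~\ref{thm:general}}\label{app:general}

\subsection{Technical Lemma}

We say that a law $P$ is \emph{$(\epsilon,\delta)$-dominated} by a law $Q$ if $P=P'+P''$ for nonnegative measures such that $P'\le e^\epsilon Q$ and $P''$ has mass at most $\delta$.

\begin{lemma}\label{lem:gauss}
There is a universal constant $C$ with the following property. Let $\epsilon,\delta\in(0,1/2]$ and $\ell\ge C\epsilon^{-2}(k+\ln\frac1{\epsilon\delta})^3$. Let $x_i=\mu+\eta_i\in\R^k$, $i\le3\ell$, be i.i.d., with $\E e^{\langle v,\eta_i\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. From $x_1,\dots,x_{3\ell}$ and $\sigma$ alone, one can generate a vector $\tilde x$ whose law is $(\epsilon,\delta)$-dominated by $\cN(\mu,2\sigma^2I/\ell)$.
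\end{lemma}

\begin{proof}
We may take $\sigma=1$. Then $\eta_i$ is centered and its covariance satisfies $\Gamma\preceq I$. Form the matrix
\[
\frac1{2\ell}\sum_{i=\ell+1}^{2\ell}(x_i-x_{i+\ell})(x_i-x_{i+\ell})^\top,
\]
and obtain $\hat\Gamma$ from it by lowering every eigenvalue above $1$ to $1$. Put $\Xi=2I-\hat\Gamma$, so that $I\preceq\Xi\preceq2I$. Sample $\zeta\sim\cN(0,\Xi)$ and output $\tilde x=\ell^{-1}\sum_{i\le\ell}x_i+\ell^{-1/2}\zeta$. Then
\[
Z:=\sqrt\ell(\tilde x-\mu)=X+\zeta,\qquad X=\ell^{-1/2}\sum_{i\le\ell}\eta_i,
\]
and $X$ is independent of $(\hat\Gamma,\zeta)$.

Let $\Lambda=C_1\sqrt{k+\ln(1/(\epsilon\delta))}$ for a large universal $C_1$. We choose $C$ after $C_1$, so that $\Lambda\le\sqrt\ell$. The empirical covariance of $\ell$ independent centered $1$-sub-Gaussian vectors has error $O(\sqrt{\beta}+\beta)$ in operator norm with probability $1-\delta/2$, where $\beta=(k+\ln(1/\delta))/\ell$ \citep[Theorem~6.5]{wainwright19}. Since $\Gamma\preceq I$, lowering the eigenvalues at most doubles this error. Also, $\E e^{\langle v,Z\rangle}\le e^{3\|v\|^2/2}$, so a union bound over a $1/2$-net of the sphere gives $\Pr(\|Z\|>\Lambda)\le5^ke^{-\Lambda^2/24}\le\delta/2$. Hence, with probability at least $1-\delta$,
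\[
\|\hat\Gamma-\Gamma\|\le\Lambda/\sqrt\ell\qquad\text{and}\qquad\|Z\|\le\Lambda.
\]
Fix such a $\hat\Gamma$, and let $p$ be the conditional density of $Z$. It suffices to prove that $p(z)\le e^\epsilon\varphi_{2I}(z)$ whenever $\|z\|\le\Lambda$.

Let $a=z/2$ and $v=a+\mathrm i\omega$ with $\omega\in\R^k$. Completing the square shows that $\varphi_\Xi(x)=(2\pi)^{-k}\int\exp(-v^\top x+\frac12v^\top\Xi v)\,d\omega$. Since $p(z)=\E\varphi_\Xi(z-X)$,
\begin{equation}
p(z)\le(2\pi)^{-k}\int\exp\Big(-\tfrac12\|z\|^2+\tfrac12a^\top\Xi a-\tfrac12\omega^\top\Xi\omega\Big)\,\big|\E e^{v^\top X}\big|\,d\omega. \label{eq:inv}
\end{equation}

Suppose first that $\|\omega\|\le\Lambda$, and let $\chi=v^\top\eta_1/\sqrt\ell$. We have $|e^\chi-1-\chi-\chi^2/2|\le|\chi|^3e^{|\chi|}$. The expectation of the right side is $O(\Lambda^3\ell^{-3/2})$, by sub-Gaussianity and $\Lambda\le\sqrt\ell$. So $\E e^\chi=1+w$, where $w=v^\top\Gamma v/(2\ell)+O(\Lambda^3\ell^{-3/2})$ and $|w|=O(\Lambda^2/\ell)$. Using $|1+w|\le\exp(\mathrm{Re}\,w+|w|^2/2)$, we obtain
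\begin{equation}
\big|\E e^{v^\top X}\big|\le\exp\Big(\tfrac12a^\top\Gamma a-\tfrac12\omega^\top\Gamma\omega+O(\Lambda^3/\sqrt\ell)\Big). \label{eq:mgf}
\end{equation}
Because $\|\Xi+\Gamma-2I\|\le\Lambda/\sqrt\ell$, the integrand in (\ref{eq:inv}) is then at most $\exp(-\|z\|^2/4-\|\omega\|^2+O(\Lambda^3/\sqrt\ell))$.

If $\|\omega\|>\Lambda$, we use $|\E e^{v^\top X}|\le\E e^{a^\top X}$, the bound (\ref{eq:mgf}) at $\omega=0$, and $\Xi\succeq I$. The integrand is then at most $\exp(-\|z\|^2/4-\|\omega\|^2/4-\Lambda^2/4+O(\Lambda^3/\sqrt\ell))$. Integrating the two bounds gives
\[
p(z)\le\varphi_{2I}(z)\,e^{O(\Lambda^3/\sqrt\ell)}\big(1+2^ke^{-\Lambda^2/4}\big)\le e^\epsilon\varphi_{2I}(z),
\]
provided that $C_1$, and then $C$, are large enough.
\end{proof}

\subsection{Regret Analysis}

Call the algorithm of Theorem~\ref{thm:main} for Gaussian noise of variance $2\sigma^2$ the \emph{inner algorithm}. Doubling the variance leaves $J$ unchanged and at most doubles $\Psi$. The inner algorithm divides its $n$ episodes into at most $H$ blocks. It fixes the set and the length of a block before the block begins, and it uses only the average observed weights of each block.

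Let $\epsilon=1/H$ and $\delta=1/(nH)$, and let $b=O(H^2(K+\ln(nH))^3)$ be the integer sample size that Lemma~\ref{lem:gauss} requires for $k=K$. When the inner algorithm requests a set $A$ for $\ell$ episodes, we play $A$ for $3\ell'$ episodes, where $\ell'=\max\{\ell,b\}$. We apply Lemma~\ref{lem:gauss}, add independent Gaussian noise of variance $2\sigma^2(1/\ell-1/\ell')$ to each coordinate, and report the result as the block average. Given $\theta^*$ and the past, this report is $(\epsilon,\delta)$-dominated by the law of the block average under Gaussian noise. We stop after $n$ real episodes. For the analysis, we let the simulation finish, which can only increase $\sum_t\Delta_t^+$.

Fix $\theta^*$ and $A^*$. Multiplying the dominated parts of the at most $H$ conditional laws shows that the transcript of the inner algorithm is $(1,1/n)$-dominated by its law under Gaussian noise. Let $S\in[0,2Kn\|\bar\bw\|_\infty]$ be the sum of the positive regrets of its $n$ requested episodes. Averaging over $\theta^*$ and $A^*$, we get $\E S\le e\,\E_{\mathrm{Gauss}}S+2K$. The real sum of positive regrets is at most $3S+6KbH\|\bar\bw\|_\infty$. Theorem~\ref{thm:main} bounds $\E_{\mathrm{Gauss}}S$, and the result follows. \qed

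\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

We first fix a small universal $\epsilon\in(0,1/4]$ and set $\kappa_1=\epsilon^3$. We then choose $\kappa_0\le\epsilon^2$ small enough in terms of $\epsilon$. The constants hidden in $O(\cdot)$ do not depend on $\epsilon$. The assumptions imply $d\ge1/\kappa_0\ge16$ and $\Psi\ge1$.

\subsection{Construction}

Let $k=d-1$ and $a=\sqrt{d\nu/K}\le1$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The ground set is a disjoint union of sets $B_1,\dots,B_k,S$ of size $K$. The items of $B_i$ have feature vector $a\mathbf e_i$, and the items of $S$ have feature vector $\mathbf e_d$. Let $\cA_0$ consist of $B_1,\dots,B_k$ and all subsets of $S$ with at most $\lceil K/2\rceil$ items, and let $\cA=\cA_0\cup\{S\}$. The last exploration set $B_d$ is a subset of $S$ with $\lceil K/2\rceil$ items. Since $\nu\le K/(2d)$, condition (\ref{eq:explore}) holds.

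The \emph{null oracle} maximizes $f(\cdot,\bw)$ over $\cA_0$. It is a $1/2$-approximation over $\cA$, because $\cA_0$ contains the empty set and the heavier half of $S$. For $Z\in\R^k$ and $r\in\R$, we also define a \emph{ball oracle}. On input $\bw$, it computes the least-squares coefficients $\theta=(\Phi^\top\Phi)^{-1}\Phi^\top\bw$ and the point $q(\bw)=(\theta_1,\dots,\theta_k)/(\sqrt2\rho)$. If $\|Z-q(\bw)\|^2\le r$, it maximizes over $\cA$. Otherwise, it answers as the null oracle does. Ties are broken by a fixed rule.

The adversary draws $\vartheta_0\sim\cN(0,\rho^2I_k)$ and sets
\[
\theta_0=(\vartheta_0,1/2),\qquad Z=\sqrt2\,\vartheta_0/\rho.
\]
Independently, it draws $r$ uniformly from $[k-4\sqrt k,\,k+5\sqrt k]$. Let $\psi$ be the distribution function of $r$. Write the perturbed parameter as $\theta^*=(\vartheta,\theta_d^*)$, and put $X=q(\bar\bw)=\vartheta/(\sqrt2\rho)$. If $\vartheta=\vartheta_0+\rho g$, then $X=(\vartheta_0/\rho+g)/\sqrt2$ and $Z-X=(\vartheta_0/\rho-g)/\sqrt2$. Therefore
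\begin{equation}
X\sim\cN(0,I_k),\quad Z-X\sim\cN(0,I_k),\quad\theta_d^*,\quad\text{and }r\text{ are independent.} \label{eq:indep}
\end{equation}

Let $\cE$ be the event that $\|\vartheta_0\|_\infty$, $\|\vartheta\|_\infty$ and $|\theta^*_d-1/2|$ are all at most $1/16$. Gaussian tail bounds give $\Pr(\cE^c)\le4d\exp(-1/(1024\rho^2))\le4d(nd)^{-1/(1024\kappa_0)}$. For small $\kappa_0$, we also have $\E\|\theta^*\|_\infty^2\le1$, and so the Cauchy--Schwarz inequality gives
\begin{equation}
n\,\E\big[(1+2\|\theta^*\|_\infty)\I{\cE^c}\big]\le\epsilon^3. \label{eq:tail}
\end{equation}
Note that $\|\bar\bw\|_\infty\le\|\theta^*\|_\infty$. Every center with $\|\vartheta_0\|_\infty\le1/16$ is admissible, since for such a center $(\E\|\theta^*\|_\infty^2)^{1/2}\le1/2+2\rho\sqrt{\ln(2d)}\le1$.

Suppose, for a contradiction, that some algorithm has $R_\rho(n)<\epsilon^3K\Psi$ for all admissible centers and all of the above oracles. Let $\Reg=\sum_t\Delta_t$, so that $|\Reg|\le2Kn\|\theta^*\|_\infty$. We average over $(\vartheta_0,r)$ and use (\ref{eq:tail}) for the centers with $\|\vartheta_0\|_\infty>1/16$. This yields
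\begin{equation}
\E\,\Reg\le2\epsilon^3K\Psi\qquad\text{for both the null oracle and the ball oracle.} \label{eq:assume}
\end{equation}

\subsection{Exploration under the Null Oracle}

Consider the run with the null oracle. Let $n_i$ be the number of plays of $B_i$, and let $\bar n=\sum_{i\le k}n_i$. The algorithm plays only sets in $\cA_0$, so every $\Delta_t$ is nonnegative. On $\cE$, the best value in $\cA_0$ is $v_0=\lceil K/2\rceil\theta_d^*\ge7K/32$, while $B_1,\dots,B_k$ have values at most $K/16$. Thus $\Reg\ge K\bar n/8$ on $\cE$. By (\ref{eq:tail}) and (\ref{eq:assume}), $\E\bar n\le17\epsilon^3\Psi$. Markov's inequality gives $\Pr(\bar n>\epsilon^2\Psi)\le17\epsilon$.

Let $\cF$ be generated by $\theta^*_d$ and the whole null run, including the internal randomness of the algorithm. This run depends on $\vartheta_0$ only through $X$. By (\ref{eq:indep}), Bayes' rule and $Ka^2=d\nu$, there is an $\cF$-measurable $\mu$ such that
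\[
X\mid\cF\sim\cN(\mu,D),\qquad Z\mid\cF\sim\cN(\mu,I+D),\qquad D=\mathrm{diag}\left(\frac1{1+2dn_i/T}\right)_{i\le k}.
\]
Convexity and $d\le2k$ give $\tr D\ge k/(1+4\bar n/T)$. Hence, with probability at least $1-17\epsilon$,
\begin{equation}
\tr D\ge s:=\min\left\{\frac d4,\ \frac{dT}{16\epsilon^2\Psi}\right\}. \label{eq:trace}
\end{equation}
Since $\ln N\le\epsilon^2d$ and $\Psi\le dT/\ln N$, we have $1\le\ln N\le16\epsilon^2s$.

\subsection{Distance from the Queries to the Center}

Let $q_1,\dots,q_N$ be the points $q(\bw)$ of the oracle calls in the null run, padded with zeros if there are fewer than $N$ calls. They are $\cF$-measurable. Define
\[
Y=\min_{i\le N}\|Z-q_i\|^2,\qquad Y^*=\|Z-X\|^2.
\]
Write $Z-\mu=(I+D)^{1/2}\gamma$, where $\gamma\sim\cN(0,I_k)$ is independent of $\cF$. Let $v_i$ be an $\cF$-measurable unit vector whose span contains $q_i-\mu$. The point $q_i$ lies on the line $\mu+\R v_i$, so $\|Z-q_i\|^2\ge\|Z-\mu\|^2-\langle Z-\mu,v_i\rangle^2$. Therefore
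\begin{equation}
Y\ge\|\gamma\|^2+W-U,\qquad W=\gamma^\top D\gamma,\qquad U=\max_{i\le N}\langle Z-\mu,v_i\rangle^2. \label{eq:Y}
\end{equation}

Given $\cF$, each $\langle Z-\mu,v_i\rangle$ is a centered Gaussian with variance at most $2$. Thus $\E e^{U/8}\le\sqrt2N$, and Jensen's inequality gives $\E U\le8\ln(\sqrt2N)=O(\epsilon^2s)$. In particular, $\Pr(U>s/4)=O(\epsilon^2)$. Given $\cF$, the variable $W$ has mean $\tr D$ and variance at most $2\tr D$. By (\ref{eq:trace}) and Chebyshev's inequality, $\Pr(W<s/2)\le17\epsilon+8/s=O(\epsilon)$. So the event $\cG=\{W-U\ge s/4\}$ has probability $1-O(\epsilon)$.

\begin{lemma}\label{lem:miss}
Let $\tilde\theta$ be $\theta_d^*$ clipped to $[7/16,9/16]$, and let $x=\min\{1,s/\sqrt k\}$. If $\epsilon$ is small enough, then
\[
\E\big[\tilde\theta\,(\I{Y^*\le r}-\I{Y\le r})\big]\ge x/200.
\]
\end{lemma}

\begin{proof}
The threshold $r$ is independent of $(\tilde\theta,Y,Y^*)$, so the left side equals $\E[\tilde\theta(\psi(Y)-\psi(Y^*))]$. Both $Y^*$ and $\|\gamma\|^2$ are $\chi^2_k$ variables independent of $\tilde\theta$. By (\ref{eq:Y}), the left side is therefore at least $\E[\tilde\theta\,\Upsilon]$, where
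\[
\Upsilon=\psi(\|\gamma\|^2+W-U)-\psi(\|\gamma\|^2).
\]
On $\cG$, we have $\Upsilon\ge0$. By Chebyshev's inequality, $|\|\gamma\|^2-k|\le4\sqrt k$ with probability at least $7/8$. With probability at least $1/2$, this event and $\cG$ both hold, and then
\[
\Upsilon\ge\frac{\min\{s/4,\sqrt k\}}{9\sqrt k}\ge\frac x{36}.
\]
On $\cG^c$, we use $\Upsilon\ge-\min\{1,U/\sqrt k\}$. The contribution of $\cG^c$ is thus at least $-\min\{\Pr(\cG^c),\E U/\sqrt k\}\ge-O(\epsilon)x$. In total,
\[
\E[\tilde\theta\,\Upsilon]\ge\frac7{16}\cdot\frac12\cdot\frac x{36}-O(\epsilon)x\ge\frac x{200}.\qedhere
\]
\end{proof}

\subsection{Regret under the Ball Oracle}

Run the algorithm with the ball oracle, using the same $\theta^*$, noise and internal randomness as in the null run. If $Y>r$, then no query falls in the ball, the two runs coincide, and only sets in $\cA_0$ are played. Let $h=\lfloor K/2\rfloor\ge K/3$. On $\cE$, we therefore have, for every $t$,
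\[
f(A^*,\bar\bw)=v_0+h\tilde\theta\,\I{Y^*\le r},\qquad f(A^t,\bar\bw)\le v_0+h\tilde\theta\,\I{Y\le r}.
\]
By Lemma~\ref{lem:miss} and (\ref{eq:tail}), $\E\,\Reg\ge Knx/600-\epsilon^3K$.

Since $d\ge16$ and $\epsilon\le1/4$, the definition of $s$ gives $x\ge\min\{1,\sqrt d\,T/\Psi\}$. Since $\Psi\le n$ and $\Psi^2\le n\sqrt d\,T$, it follows that $nx\ge\Psi$. Hence $\E\,\Reg\ge(1/600-\epsilon^3)K\Psi$, which contradicts (\ref{eq:assume}) for small $\epsilon$. \qed

\section{Proof for Theorem~\ref{thm:np}}\label{app:np}

It is NP-complete to decide whether an instance has a perfect matching, that is, $K$ pairwise disjoint triples \citep{karp72}. We may assume that $K\le L$ and that $L$ is large. We first consider the second statement. Let $n=L^{2j}$ and $\rho=1/(L^2\sqrt n)$, where the integer constant $j$ is so large that
\begin{equation}
p(L)\big(n^{1-\epsilon}+\rho^{-2+\epsilon}\big)<n/10. \label{eq:small}
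\end{equation}
We simulate the learning algorithm for $n$ episodes with all mean weights equal to $1/2$, and we accept if it ever plays a perfect matching. This takes polynomial time. The algorithm reads only polynomially many bits of its observations, and these bits can be sampled with negligible error in total variation. The simulation never accepts an instance that has no perfect matching.

Now suppose that a perfect matching $S$ exists, but that the simulation with exact Gaussians accepts with probability below $1/2$. Consider the center $\theta_0(e)=1/2+2L\rho\,\I{e\in S}$. It is admissible, because $1/2+2L\rho+\rho\sqrt L\le1$. Write $\bar\bw=\theta_0+\rho g$, and fix any $g$ with $\|g\|_\infty<L$. Then all weights lie within $3L\rho<1/2$ of $1/2$, and $S$ consists of the $K$ heaviest triples. So the greedy oracle returns $A^*=S$. Every episode has $\Delta_t\ge0$, and $\Delta_t\ge1/2$ unless $A^t$ is a perfect matching.

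The Kullback--Leibler divergence between the run with these weights and the simulated run is at most $nK(3L\rho)^2/2\le9/(2L)$. By Pinsker's inequality, their total variation distance is at most $1/4$. So with probability at least $1/4$, the run with these weights never plays a perfect matching, and its expected regret is at least $n/8$.

The event $\|g\|_\infty\ge L$ has probability at most $2Le^{-L^2/2}$. By the Cauchy--Schwarz inequality, its contribution to $R_\rho(n)$ is at most $2Kn(2Le^{-L^2/2})^{1/2}$ in absolute value. For large $L$, we conclude that $R_\rho(n)\ge n/10$, which contradicts (\ref{eq:small}). Hence the simulation accepts every instance that has a perfect matching with probability at least $1/2-o(1)$, and $\mathrm{NP}=\mathrm{RP}$.

The first statement follows from the same argument with $g=0$. \qed

\end{document}
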